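\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.54cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\HSIC}{\mathrm{HSIC}}
\newcommand{\cont}{\mathrm{cont}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{A Short Proof that Kernel Dependence Maximization\\ Can Miss Relevant Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Ruan proved that maximizing the Hilbert-Schmidt Independence Criterion (HSIC),
over feature subsets or over feature weights, can discard a feature on which the
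regression function depends. We give a short, self-contained proof. The features are
independent and the regression function is proportional to their product, so that HSIC
is an integral of one-dimensional factors and its maximizers can be read off. The
example has no parameter to tune: it serves for all admissible feature kernels and all
norm constraints at once. All $p$ features are relevant, and only one is selected.
\end{abstract}

\section{Introduction}

The goal of feature selection is to keep a few coordinates of a vector $X\in\R^p$
without losing what $X$ says about a response $Y\in\R$. A well-known
proposal~\cite{Song07,Song12} keeps the coordinates $X_{S_*}$ whose dependence with $Y$
is largest, as scored by the Hilbert-Schmidt Independence Criterion
(HSIC)~\cite{Gretton05}. Liu and Ruan~\cite{LiuRuan24} showed that this rule can fail
even with unlimited data. For each pair of kernels in a broad class, they found a
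distribution under which
\[
  \E[Y|X]\neq\E[Y|X_{S_*}].
\]

In their example a strong feature competes with a weak one, and the work lies in
showing how weak the second must be, for the given kernel, in order to lose. We use a
different example, in which no such estimate is needed. One feature determines the
\emph{sign} of the regression function, and the others determine only its
\emph{magnitude}. HSIC treats the latter exactly as it treats independent noise:
giving them weight can only lower the score. A single identity,
equation~\eqref{eqn:product}, shows this for subsets and for weights, in every dimension.

\subsection{Problem Setup: Definition, Notation and Assumption}

We work in the setting of~\cite{LiuRuan24}. Kernels are symmetric and positive
semidefinite, and $(X',Y')$ always denotes an independent copy of $(X,Y)$.

\begin{definition}[HSIC]
For a feature kernel $k_X$ and a response kernel $k_Y$, set
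\begin{equation}
\label{eqn:HSIC}
\begin{split}
  \HSIC(X;Y)&=\E[k_X(X,X')\,k_Y(Y,Y')]+\E[k_X(X,X')]\,\E[k_Y(Y,Y')]\\
  &\qquad-2\,\E\big[\E[k_X(X,X')|X']\;\E[k_Y(Y,Y')|Y']\big].
\end{split}
\end{equation}
\end{definition}

The feature kernel is a mixture of Gaussian kernels, a class that contains the Laplace
kernel.

\begin{assumption}
\label{assumption:X}
There is a finite nonnegative measure $\mu$ on $[0,\infty)$ with $\mu((0,\infty))>0$
such that
\[
  k_X(x,x')=\phi_X(\|x-x'\|_2^2),\qquad \phi_X(z)=\int_0^\infty e^{-tz}\,\mu(dt).
\]
\end{assumption}

\begin{assumption}
\label{assumption:Y}
For some real function $\phi_Y$, the response kernel has one of two forms:
\begin{itemize}
\item[(a)] $k_Y(y,y')=\phi_Y(|y-y'|)$, where $\phi_Y(0)>\phi_Y(1)$;
\item[(b)] $k_Y(y,y')=\phi_Y(yy')$, where $\phi_Y(1)>\phi_Y(-1)$.
\end{itemize}
\end{assumption}

For $S\subseteq\{1,\dots,p\}$, write $X_S=(X_j)_{j\in S}$. The score $\HSIC(X_S;Y)$ is
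given by~\eqref{eqn:HSIC} with $\phi_X(\|X_S-X_S'\|_2^2)$ in place of $k_X(X,X')$. For
$\beta\in\R^p$, write $\beta\odot X=(\beta_1X_1,\dots,\beta_pX_p)$ and
$\supp(\beta)=\{j:\beta_j\neq0\}$. If $\mathbf{1}_S$ is the indicator vector of $S$, then
\begin{equation}
\label{eqn:indicator}
  \HSIC(X_S;Y)=\HSIC(\mathbf{1}_S\odot X;Y).
\end{equation}
We put $e_1=(1,0,\dots,0)$ and use $\L(\cdot|\cdot)$ for conditional laws. Conditional
expectations are compared as elements of $\L_2(\P)$.

\subsection{Main Results}

The first selection rule searches over subsets:
\begin{equation}
\label{eqn:subset}
  S_*\in\argmax_{S\subseteq\{1,\dots,p\}}\HSIC(X_S;Y).
\end{equation}

\begin{theorem}
\label{theorem:subset}
Fix $p\ge2$ and one of the two forms in Assumption~\ref{assumption:Y}. There is a
distribution $\P$ of $(X,Y)$ on $\R^p\times\R$ with the following properties.
\begin{itemize}
\item[(i)] Every feature is relevant: for each $S\subsetneq\{1,\dots,p\}$,
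\[
  \E[Y|X]\neq\E[Y|X_S]\quad\text{and}\quad\L(Y|X)\neq\L(Y|X_S).
\]
\item[(ii)] For every $k_X$ satisfying Assumption~\ref{assumption:X} and every $k_Y$ of
the chosen form, the only maximizer in~\eqref{eqn:subset} is $S_*=\{1\}$.
\end{itemize}
\end{theorem}

The second rule searches over weights in an $\ell_q$ ball and keeps their support:
\begin{equation}
\label{eqn:weights}
  S_{*,\cont}=\supp(\beta_*),\qquad
  \beta_*\in\argmax_{\|\beta\|_{\ell_q}\le r}\HSIC(\beta\odot X;Y).
\end{equation}

\begin{theorem}
\label{theorem:weights}
The distribution in Theorem~\ref{theorem:subset} can be chosen so that, for all kernels
as in part~(ii), all $q\in[1,\infty]$ and all $r\in[0,\infty)$, the maximizers
in~\eqref{eqn:weights} are exactly $\beta_*=\pm re_1$. In particular,
\[
  \E[Y|X]\neq\E[Y|X_{S_{*,\cont}}]\quad\text{and}\quad\L(Y|X)\neq\L(Y|X_{S_{*,\cont}}).
\]
\end{theorem}

These statements imply Theorems~1 and~2 of~\cite{LiuRuan24} and strengthen them in two
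ways. The distribution is chosen before $k_X$, $q$ and $r$, so no change of bandwidth or
constraint repairs the failure. Also, the number of relevant features missed is $p-1$
rather than one.

\subsection{Connections to Prior Literature}

The closest work is~\cite{LiuRuan24}. Its example has two binary features that are
conditionally independent given $Y$, with signal strengths $\Delta_1>\Delta_2>0$. Liu and
Ruan had used this model earlier to exhibit the masking of weak signals by strong ones,
for a closely related objective over sufficiently large
boxes~\cite[Section~2.2]{LiuRuan20}. Before that, Strobl and Visweswaran~\cite{Strobl14}
reported experiments in which backward elimination with HSIC missed part of the Markov
blanket.

The proof in~\cite{LiuRuan24} bounds a ratio of increments of $\phi_X$ by Chebyshev's sum
inequality and then chooses $\Delta_2/\Delta_1$ small in terms of the kernel. For
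weights, it also uses an exchange argument to bound the dominant weight from below.
Higher dimensions are reached by padding with zeros. The tuning cannot be avoided in
that model: for fixed $\Delta_1,\Delta_2$, a sufficiently wide Gaussian kernel selects
both features. The proof below needs none of these steps. It does retain one elementary
step of~\cite[Appendix~A.2]{LiuRuan24}, the reduction~\eqref{eqn:binary} of HSIC to a
single expectation for a balanced binary response, which we derive again. That reduction
is a form of the known relation between HSIC and the maximum mean
discrepancy~\cite{Song07}.

Our argument is also related to results in favor of dependence maximization. Objectives
of this kind are known to assign zero weight to independent noise features;
see~\cite[Proposition~1]{LiuRuan20} and~\cite{Jordan21}. Mitsuzawa et
al.~\cite[Section~3.4]{Mitsuzawa23} prove this for the maximum mean discrepancy by
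factoring the noise out of a product kernel. What we add is the observation that the
same factorization removes features that are relevant
(see Remark~\ref{remark:noise}). No result of these papers is assumed below.

\section{Proofs}

We prove the two theorems together.

\subsection{Definition of \texorpdfstring{$\P$}{P}}

Let $X_1,\dots,X_p$ be independent, with $X_1$ uniform on $\{-1,1\}$ and $X_2,\dots,X_p$
uniform on $\{\frac12,1\}$. Given $X$, draw a sign $\sigma\in\{-1,1\}$ with mean
\begin{equation}
\label{eqn:model}
  \E[\sigma|X]=X_1X_2\cdots X_p\in[-1,1].
\end{equation}
Set $Y=\sigma/2$ for form~(a) of Assumption~\ref{assumption:Y}, and $Y=\sigma$ for
form~(b).

Each of the $2^p$ values of $X$ has positive probability, and changing any one
coordinate changes the product in~\eqref{eqn:model}. So for a proper subset $S$, the mean
$\E[Y|X]$ is not almost surely a function of $X_S$, and therefore neither is the law
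$\L(Y|X)$. This proves Theorem~\ref{theorem:subset}(i).

\subsection{Evaluation of HSIC}

By Assumption~\ref{assumption:Y}, $k_Y(Y,Y')$ takes one value when $\sigma=\sigma'$ and
a smaller value when $\sigma\neq\sigma'$. Thus $k_Y(Y,Y')=b+c\,\sigma\sigma'$ for
constants $b\in\R$ and $c>0$. Since $\E[X_1]=0$, we have $\E[\sigma]=0$, and so
$\E[k_Y(Y,Y')|Y']=b$. With $K=k_X(\beta\odot X,\beta\odot X')$,
definition~\eqref{eqn:HSIC} becomes
\begin{equation}
\label{eqn:binary}
  \HSIC(\beta\odot X;Y)=\E[K(b+c\,\sigma\sigma')]+b\,\E[K]-2b\,\E[K]
  =c\,\E[\sigma\sigma'K].
\end{equation}
Now $\E[\sigma\sigma'|X,X']=\prod_jX_jX_j'$ by~\eqref{eqn:model}, and
$K=\int_0^\infty\prod_je^{-t\beta_j^2(X_j-X_j')^2}\mu(dt)$ by
Assumption~\ref{assumption:X}. The pairs $(X_j,X_j')$ are independent, and each takes four
equally likely values. Hence
\begin{equation}
\label{eqn:product}
\begin{split}
  \HSIC(\beta\odot X;Y)
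  &=c\int_0^\infty\prod_{j=1}^p
     \E\Big[X_jX_j'\,e^{-t\beta_j^2(X_j-X_j')^2}\Big]\,\mu(dt)\\
  &=c\int_0^\infty\frac{1-e^{-4t\beta_1^2}}{2}\,
     \prod_{j=2}^p\frac{5+4e^{-t\beta_j^2/4}}{16}\;\mu(dt).
\end{split}
\end{equation}

\subsection{Finalizing Arguments}

The integrand in~\eqref{eqn:product} vanishes at $t=0$. For each $t>0$, its first factor
is nonnegative and strictly increasing in $|\beta_1|$, while its $j$th factor, $j\ge2$,
is positive and strictly decreasing in $|\beta_j|$. Since $\mu((0,\infty))>0$, it follows
for every $r>0$ that
\begin{equation}
\label{eqn:strict}
  \HSIC(\beta\odot X;Y)<\HSIC(\pm re_1\odot X;Y)
  \qquad\text{whenever $|\beta_1|\le r$ and $\beta\notin\{re_1,-re_1\}$},
\end{equation}
the right side being the same for both signs.

\paragraph{Proof of Theorem~\ref{theorem:subset}}
Part~(i) was proved above. For part~(ii), apply~\eqref{eqn:strict} with $r=1$ and
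$\beta=\mathbf{1}_S$, $S\neq\{1\}$, and use~\eqref{eqn:indicator}. \qed

\paragraph{Proof of Theorem~\ref{theorem:weights}}
The $\ell_q$ ball of radius $r$ contains $\pm re_1$ and lies in $\{|\beta_1|\le r\}$. So
for $r>0$ the maximizers are $\pm re_1$ by~\eqref{eqn:strict}, and for $r=0$ only
$\beta=0$ is feasible. In both cases $S_{*,\cont}\subseteq\{1\}$, and
Theorem~\ref{theorem:subset}(i) applies. \qed

\medskip
The proofs are complete. Two remarks explain the choice of $\P$.

\begin{remark}[Why the relevant features look like noise]
\label{remark:noise}
By~\eqref{eqn:binary}, the objective depends on the distribution only through the signed
weights $\P(X=x)\,\E[\sigma|X=x]=2^{-p}x_1\cdots x_p$. A positive factor can therefore be
moved from the regression function into the law of $X$ without any effect. Explicitly,
keep the features independent and $X_1$ uniform, let each of $X_2,\dots,X_p$ equal $1$
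with probability $\frac23$ and $\frac12$ otherwise, and let
$\E[\sigma|X]=(\frac34)^{p-1}X_1$. The signed weights are unchanged, and so is
$\HSIC(\beta\odot X;Y)$ for every $\beta$. Yet $X_2,\dots,X_p$ are now independent of
$(X_1,Y)$.
\end{remark}

\begin{remark}[The scale of the response]
For form~(a) we use the labels $\pm\frac12$ because Assumption~\ref{assumption:Y} concerns
$\phi_Y(1)$. The labels $\pm1$ used in~\cite{LiuRuan24} produce the factor
$\phi_Y(0)-\phi_Y(2)$, which vanishes for the admissible choice $\phi_Y(z)=\cos(\pi z)$.
Halving the labels covers this case in their argument as well.
\end{remark}

\end{document}
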